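# Learning Multivariate Integer Polynomials from an Optimal Number of Examples

Claude

*Autonomous unpublished manuscript*

## Abstract

A polynomial of degree $n$ in a fixed number $d\ge2$ of variables has $\Theta(n^d)$ coefficients, and interpolation needs that many examples. We show that polynomials with small integer coefficients can be learned exactly, in polynomial time, from about $n$ times fewer random examples. No sparsity is assumed.

Let $H$ bound the coefficients. For arguments drawn uniformly from $\{1,\dots,X\}^d$, and a wide range of $H$ and $X$, the example complexity is $\Theta(n^{d-1}\log(3H)/\log X)$. For bounded real arguments whose density is bounded below on some ball, and slightly perturbed values, it is $\Theta(n^{d-1}\min\{n,\log(3H)\})$. The lower bounds hold for all learners, and the upper bounds are attained by linear programming. We also treat learning in the limit and prove a distribution-free mistake bound.

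## 1 Introduction

There are two classical ways to learn a polynomial from its values. Interpolation is fast, but it needs one example for each coefficient. Identification by enumeration (cf. Gold [11]) can profit from small coefficients, but it takes exponential time. Can a fast learner be as economical with examples as the best slow one?

Stephan and Zeugmann [19] compared these methods on random examples. They measured a univariate integer-valued polynomial by its degree together with its coefficients in the binomial basis. Their learner reads all coefficients off one value at a large argument, and for suitable distributions it beats interpolation on average.

This paper treats polynomials with integer coefficients in $d\ge2$ variables, where reading off digits no longer works. Suppose that the arguments and the coefficients are polynomially bounded in the degree $n$. Then a value has $O(n\log n)$ bits, while a target may carry $\Theta(n^d\log n)$ bits. Hence $\Omega(n^{d-1})$ examples are necessary. With so few examples, the learner faces a system of knapsack equations with about $n$ times more unknowns than equations. We show that this system can be solved in polynomial time. Our results are the following.

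(1) On random natural numbers, a polynomial-time learner meets the counting bound up to a constant factor (Theorem 10). In the situation just described, with coefficients up to $n$, the example complexity is $\Theta(n^{d-1})$. For learning in the limit, neither the size of the target nor the distribution has to be known (Corollary 11).

(2) The same algorithm is optimal on real arguments with inexact values, for every degree and every coefficient bound (Theorem 14). For instance, it recovers $\Theta(n^d)$ coefficients from $\{-1,0,1\}$ given $O(n^{d-1})$ random examples in $[0,2]^d$, even if every value has a small constant error.

(3) If running time is ignored, the factor $n$ can be saved for prediction on arbitrary sequences of integer arguments (Theorem 13).

To our knowledge, no polynomial-time learner using $o(N)$ random examples was known in these settings, where $N$ is the number of coefficients. Sparse interpolation (cf., e.g., Ben-Or and Tiwari [3]) gains nothing for dense targets. Lattice reduction solves underdetermined integer systems, as shown by Lagarias and Odlyzko [15] and Frieze [8], and for regression by Gamarnik, Kızıldağ and Zadik [9, 10]. Its guarantees, however, call for values with about $N^2$ bits in total, and in the situation above even $N$ values have only $O(Nn\log n)$ bits. Levinson and Viviano [16] study lattice methods for selected Fourier coefficients, that is, for values at chosen roots of unity. For generic random equations in binary unknowns, the plain linear relaxation needs about $N/2$ equations (cf. Mangasarian and Recht [18]).

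Our proof draws on two earlier ideas. The first is to fix integer unknowns one at a time, as in Babai's algorithm [1] and in the work of Holenstein, Mitzenmacher, Panigrahy and Wieder [12] on trace reconstruction. The second is that of a polynomial with a peak at one point of a given set of lattice points. Such polynomials were used in one variable by Borwein, Erdélyi and Kós [6] and by Krasikov and Roditty [14]. Kós, Ligeti and Sziklai [13] and Zhong and Zhang [20] constructed them in two and more variables, using supporting directions without short tangential lattice vectors. In these papers the peak is tested against moments. We need a peak that can be tested against a few values at random arguments, and whose height has the optimal dependence on the number of examples.

We use the following notation. The dimension $d\ge2$ is fixed, and $\log$ is the natural logarithm. We write $|z|$, $|z|_1$ and $|z|_\infty$ for the Euclidean, sum and maximum norms. Let
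$$M_n=\{a\in\mathbb N^d:|a|_1\le n\},\qquad N=|M_n|=\binom{n+d}{d}.$$
For a polynomial $G$, let $\|G\|$ be the largest absolute value of a coefficient. For integers $n,H\ge1$ put
$$\mathcal P(n,H)=\{g\in\mathbb Z[x_1,\dots,x_d]:\deg(g)\le n,\ \|g\|\le H\},\qquad L=\log(3H).$$
The letters $c$ and $C$ denote positive constants that may change from line to line. Unless stated otherwise, they depend only on $d$.

Three known facts will be needed.

**Proposition 1.**

(1) (Remez and Bernstein, cf. [5]) *Let $u$ be a real univariate polynomial of degree at most $k$. If $|u|\le1$ on a subset of $[-1,1]$ of measure at least $1$, then $|u|\le 6^k$ on $[-1,1]$ and $\|u\|\le(6+6\sqrt2)^k\le15^k$.*

(2) (Mahler, cf. [7, Chapter VIII]) *Let $\|\cdot\|_*$ be a norm on $\mathbb R^d$ with $\|z\|_*\ge1$ for all non-zero $z\in\mathbb Z^d$. Then there are linearly independent $y_1,\dots,y_d\in\mathbb Z^d$ with $|\langle y_i,z\rangle|\le d!\,\|z\|_*$ for all $z\in\mathbb R^d$.*

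(3) (Blumer, Ehrenfeucht, Haussler and Warmuth [4]) *For every $\delta>0$ there is a $C_\delta$ with the following property. If $m\ge C_\delta\Delta$ points are drawn independently from a distribution on $\mathbb R^\Delta$, then with probability at least $1-e^{-m/C_\delta}$ they meet every half-space of probability at least $\delta$.*

Section 2 describes the algorithm, and Section 3 contains its analysis. Natural and real arguments are treated in Sections 4 and 5, respectively. Section 6 lists open problems.

## 2 Learning by Peeling

Let $g\in\mathcal P(n,H)$ be the target. The learner is given rational examples $(x,y)$ with $|y-g(x)|\le\eta$, and $S$ denotes the set of their arguments. Exact data correspond to $\eta=0$. The algorithm $\mathrm{PEEL}(n,H,\eta)$ is as follows.

```
Let A = M_n.
Let Q be the polytope of all real polynomials of degree at most n,
with coefficients in [-H,H], that fit every example within η.
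While A is not empty do:
    For each a in A compute the range I_a of the coefficient of x^a over Q.
    If none of these ranges contains exactly one integer, then fail.
    Choose an a in A such that I_a contains exactly one integer g_a.
    Add to Q the constraint that the coefficient of x^a equals g_a.
    Delete a from A.
Output the polynomial with the coefficients g_a.
```

The algorithm solves at most $2N^2$ linear programs, so it runs in polynomial time. Its success is guaranteed by a property of $S$ that does not involve the target.

**Definition 2.** A set $S$ is *$(n,H,\eta)$-resolving* if every non-empty $A\subseteq M_n$ contains an $a$ with the following property. Whenever a real polynomial $G=\sum_{b\in A}\gamma_bx^b$ satisfies $\|G\|\le2H$ and $|G|\le2\eta$ on $S$, we have $|\gamma_a|<1$.

This property is preserved when $S$ is enlarged or when $n$ or $H$ is decreased.

**Proposition 3.** *Any output of $\mathrm{PEEL}(n,H,\eta)$ is the only member of $\mathcal P(n,H)$ that fits the data within $\eta$. If $S$ is $(n,H,\eta)$-resolving, then the algorithm outputs the target.*

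*Proof.* A round of the loop neither empties $Q$ nor removes an integer polynomial from it. This proves the first claim.

For the second, consider any round, and let $a\in A$ be given by Definition 2. For every $g'\in Q$, the difference $G=g'-g$ satisfies the hypotheses of that definition. Thus $I_a$ contains the true coefficient and no other integer, and the algorithm does not fail. ∎

**Example 4.** In one variable, a single argument $x\ge2H+1$ is $(n,H,0)$-resolving. Indeed, for $a=\max A$, the equation $G(x)=0$ gives $|\gamma_a|<2H/(x-1)\le1$. So for $d=1$, peeling is the counterpart in the monomial basis of the learner in [19, Theorem 3].

## 3 Peeling Succeeds on Random Examples

In this section, constants may depend on $d$ and on a number $r\in(0,1]$, but on nothing else. Let $w^0\in\mathbb R^d$ satisfy $|w^0|_\infty\ge4r$, and put
$$R=3+|w^0|_\infty,\qquad W=w^0+[-r,r]^d,\qquad B=\{x\in(0,\infty)^d:|\log x_j-w^0_j|\le2r\text{ for all }j\}.$$

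**Definition 5.** A distribution $p$ *covers $B$ with weight $\beta$ and resolution $n$* if $p\ge\beta\mu$, where $\mu$ is the uniform distribution on $B\cap h\mathbb Z^d$ for some $h>0$ with $h\le x_j/n$ for all $x\in B$ and all $j$.

The following theorem is the core of the paper.

**Theorem 6.** *There are $c,C>0$ such that the following holds. Let $LR^{2d+2}\le cn$ and $t\ge C$, and let $p$ cover $B$ with weight $\beta$ and resolution $n$. Let $S$ consist of*
$$m\ge t\,\beta^{-1}n^{d-1}L/R$$
*independent draws from $p$. Then, with probability at least $1-\exp(-ctn^{1/5})$, every non-empty $A\subseteq M_n$ contains an $a$ such that*

(1) *$a$ maximizes $\langle w,\cdot\rangle$ on $A$ for some $w\in W$, and*

(2) *$|\gamma_a|<1$ for every real $G=\sum_{b\in A}\gamma_bx^b$ with $\|G\|\le2H$ and*
$$|G(x)|\le x^a\exp\!\big(-Cn(L/n)^{2/(d+1)}\big)\quad\text{for all }x\in S\cap B.$$

*In particular, $S$ is then $(n,H,0)$-resolving.*

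Here is the idea for $d=2$ and bounded $H$ and $R$. We choose $w$ so that $x^a$ is the largest remaining monomial at the point $(e^{w_1},e^{w_2})$. It leads only by a factor of about $1+n^{-1/3}$, which is far too little to read off its coefficient. However, in a tube of width $n^{-1/3}$ through this point, $G(x)/x^a$ is very close to a polynomial of degree $O(n^{1/3})$ in suitable coordinates. That polynomial is determined by $O(n^{2/3})$ examples in the tube, and $O(n)$ random examples supply that many. A peak function then extracts $\gamma_a$ from it.

We now fix the parameters. After permuting the variables, we may assume $|w^0_1|=|w^0|_\infty$. Then every $w\in W$ satisfies
$$rR/3\le|w_1|\le R,\qquad |w_j|\le2|w_1|\quad\text{for all }j.\tag{3.1}$$
Let $\kappa\in(0,1]$ be the constant chosen in Lemma 7 below. Put $\ell=\log R\ge 1$ and
$$s=\Big(\frac{\kappa nR}{L\ell}\Big)^{1/(d+1)},\qquad \tau=\frac{\kappa R}{s^{d-1}}=\frac{L\ell s^2}{n},\qquad D=\frac L\tau,\qquad K=D\ell=\frac n{s^2}.$$
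By taking $c$ in Theorem 6 small, we ensure that $s\ge R^2$ and that $s$ and $n$ exceed any prescribed constant. It follows that $\tau\le1$ and $L\le D\le K$. Moreover $K\ge s/R\ge\sqrt s$, so $K^5\ge Ks^2=n$. Thus
$$n^{1/5}\le K\le Cn(L/n)^{2/(d+1)}.\tag{3.2}$$
Finally, let $W^*=W\cap(w^0+\frac r{4dn}\mathbb Z^d)$. This set has at most $Cn^d$ points.

The first lemma selects the monomial to be peeled off.

**Lemma 7.** *If $\kappa$ is small enough, then for every non-empty $A\subseteq M_n$ there are $a\in A$ and $w\in W^*$ such that the linear form $\lambda(z)=-\langle w,z\rangle$ satisfies*

(1) *$\lambda(z)\ge r|z|^2/(4n)$ for all $z\in A-a$, and*

(2) *$|\lambda(z)|>\tau$ for all $z\in\mathbb Z^d$ with $0<|z|\le s$.*

*Proof.* For $u\in w^0+[-r,0]^d$, let $a(u)$ maximize $\langle u,b\rangle+r|b|^2/(2n)$ over $b\in A$, with ties broken in a fixed order. Put $w(u)=u+ra(u)/n\in W$. Comparing $a(u)$ with $a(u)+z\in A$ gives
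$$-\langle w(u),z\rangle\ge r|z|^2/(2n).\tag{3.3}$$
So $a(u)$ is the unique maximizer of $\langle w(u),\cdot\rangle$ on $A$. Hence $w(u)$ determines $a(u)$, and therefore $u$. The map $u\mapsto w(u)$ is thus an injective piecewise translation, and its image has volume $r^d$.

Call $w\in W$ *bad* if $|\langle w,z\rangle|\le2\tau$ for some $z\in\mathbb Z^d$ with $0<|z|\le s$. A given $z$ accounts for volume at most $C\tau/|z|$, and for none unless $|\langle w^0,z\rangle|\le C|z|$. For $q\ge1$, at most $Cq^{d-1}(1+q/R)$ such vectors have $|z|\le q$, because $z_2,\dots,z_d$ confine $z_1$ to an interval of length $Cq/R$. Summing over the shells $q/2<|z|\le q$ with $q=1,2,4,\dots$ and $q<2s$, we bound the bad volume by
$$C\tau\big(s^{d-2}\log(2s)+s^{d-1}/R\big)\le C\tau s^{d-1}/R=C\kappa.$$
Here we used $\log(2s)\le2\sqrt s\le2s/R$.

Choose $\kappa$ so that this bound is less than $r^d$. Then some $w(u)$ is not bad. Let $a=a(u)$, and let $w$ be a point of $W^*$ nearest to $w(u)$. Replacing $w(u)$ by $w$ changes $\langle w(u),z\rangle$ by at most $r|z|/(4n)$. For integer $z$ this is at most $r|z|^2/(4n)$, so (3.3) gives Assertion (1). For $|z|\le s$ it is at most $s/n\le\tau$, which gives Assertion (2). ∎

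The second lemma provides a function of slow growth that separates the origin from the other lattice points.

**Lemma 8.** *Let $\lambda$ be a real linear form satisfying Assertion (2) of Lemma 7. There is an entire function $\Phi$ on $\mathbb C^d$ with $\Phi(0)=1$ such that*

(1) $\displaystyle\sum_{z\in\mathbb Z^d\setminus\{0\},\ \lambda(z)\ge0}|\Phi(z)|e^{-\lambda(z)}\le\frac1{4H}$, *and*

(2) *$|\Phi(z)|\le e^{C_1|z|/s}\,(2+|\lambda(z)|/D)^{C_1D}$ for all $z\in\mathbb C^d$, where $C_1\ge1$ depends only on $d$.*

*Proof.* Apply Proposition 1(2) to the norm $\|z\|_*=\max\{|z|/s,|\lambda(z)|/\tau\}$. With the resulting vectors $y_i$, put $Y(z)=\max_i|\langle y_i,z\rangle|$. For a large constant $C_0\ge1$, set
$$J=\lceil C_0L\rceil,\qquad P=4dJ,\qquad\rho=\frac J{2e\,d!},\qquad\nu=\Big\lceil\frac{4P}{\rho\tau}\Big\rceil,\qquad\Lambda=4\nu P.$$
The ratio $P/\rho$ is a constant, and $D\le\Lambda\le CD$. We build $\Phi$ from three factors.

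The first factor is
$$\Phi_1(z)=\prod_{i=1}^d\prod_{j=1}^J\Big(1-\frac{\langle y_i,z\rangle^2}{j^2}\Big).$$
It vanishes at every non-zero $z\in\mathbb Z^d$ with $Y(z)\le J$. Since $J!\ge(J/e)^J$, we have on $\mathbb C^d$
$$|\Phi_1(z)|\le\big(e(1+Y(z)/J)\big)^{2dJ}.\tag{3.4}$$

The second factor is $\omega(z)=(\sin\vartheta)/\vartheta$, where $\vartheta^2=(z_1^2+\dots+z_d^2)/(\rho s)^2$. This function is entire, and $\omega(0)=1$. It is bounded by $e^{|z|/(\rho s)}$ on $\mathbb C^d$ and by $\min\{1,\rho s/|z|\}$ on $\mathbb R^d$.

The third factor comes from the Chebyshev polynomial $T_\nu$. Define the polynomial
$$q(u)=\frac{1-T_\nu(1-2u)}{2\nu^2u}.$$
For $u=\sin^2\varphi$ it equals $\sin^2(\nu\varphi)/(\nu\sin\varphi)^2$. So $q(0)=1$, and $|q(u)|\le\min\{1,1/(\nu^2u)\}$ on $[0,1]$. For $u\ge1$ we have $|q(u)|\le(4u)^\nu/(\nu^2u)\le e^{4\nu u}/(\nu^2u)$. As $4\nu/\Lambda=1/P$ and $\Lambda/\nu^2\le\rho\tau$, it follows that
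$$|q(\lambda/\Lambda)|\,e^{-\lambda/P}\le\min\{1,\rho\tau/\lambda\}\qquad\text{for }\lambda\ge0.$$
For complex $u$, the bound $|T_\nu(v)|\le(2|v|+1)^\nu$ and the maximum principle give $|q(u)|\le(7+7|u|)^\nu$.

Now let
$$\Phi(z)=\Phi_1(z)\,\big(\omega(z)\,q(\lambda(z)/\Lambda)\big)^P.$$
For real $z\ne0$ with $\lambda(z)\ge0$, the bounds above yield
$$|\omega(z)\,q(\lambda(z)/\Lambda)|\,e^{-\lambda(z)/P}\le\frac\rho{\|z\|_*}\le\frac J{2eY(z)}.$$
Only points with $Y(z)>J$ contribute to the sum in Assertion (1). By (3.4), each contributes at most $(J/(2eY(z)))^{2dJ}$. The map $z\mapsto(\langle y_i,z\rangle)_i$ is an injection of $\mathbb Z^d$ into itself. Hence the sum is at most
$$(2e)^{-2dJ}\sum_{y\in\mathbb Z^d,\ |y|_\infty>J}(J/|y|_\infty)^{d+1}\le CJ^d(2e)^{-2dJ}\le Ce^{-2dJ}.$$
The last constant does not depend on $C_0$, so Assertion (1) holds for large $C_0$.

For complex $z$ we have $Y(z)\le2\,d!\,(|z|/s+|\lambda(z)|/\tau)$. Since $\tau J\ge\tau^2D$, inequality (3.4) gives
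$$|\Phi_1(z)|\le C^Je^{2d|z|/s}\,\tau^{-4dJ}\,(1+|\lambda(z)|/D)^{2dJ}.$$
Here $J\le CD$ and $\tau^{-4dJ}\le e^{4dJ/\tau}\le C^D$. The other two factors of $\Phi$ are bounded by $e^{C|z|/s}$ and $(7+7|\lambda(z)|/D)^{\Lambda/4}$. This proves Assertion (2). ∎

The third lemma says that a polynomial is controlled by its values at a number of random points proportional to the dimension. Put $\Gamma=16^d$.

**Lemma 9.** *Let $k\ge1$, let $\delta,\pi_1,\dots,\pi_d>0$, and put $\pi=\pi_1\cdots\pi_d$. Suppose that a random vector $\xi\in\mathbb R^d$ satisfies*
$$\delta\pi_j\le\Pr(\xi_j\in U\mid\xi_1,\dots,\xi_{j-1})\le\pi_j$$
*whenever $\xi_1,\dots,\xi_{j-1}\in[-1,1]$ and $U\subseteq[-1,1]$ is a union of at most $2k+1$ intervals of total length at least $1$. Let $V$ be a $\Delta$-dimensional space of real polynomials of degree at most $k$ in each variable.*

*If $\pi m\ge C\Delta$, then with probability at least $1-e^{-c\pi m}$, independent copies $\xi^{(1)},\dots,\xi^{(m)}$ satisfy*
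$$\|T\|\le\Gamma^k\max\{|T(\xi^{(i)})|:\xi^{(i)}\in[-1,1]^d\}\qquad\text{for all }T\in V.$$
*Here $c$ and $C$ depend only on $d$ and $\delta$.*

*Proof.* Let $u\neq0$ be a real univariate polynomial of degree at most $k$. The subset of $[-1,1]$ on which $|u|\ge16^{-k}\|u\|$ is a union of at most $2k+1$ intervals. By Proposition 1(1), its length is at least $1$.

Let $T\in V$ with $\|T\|=1$. Regard $T$ as a polynomial in $\xi_2,\dots,\xi_d$ whose coefficients are polynomials in $\xi_1$. With probability at least $\delta\pi_1$, the value $\xi_1$ lies in $[-1,1]$ and substituting it leaves a coefficient of absolute value at least $16^{-k}$. Repeating this for the other variables gives
$$\Pr\big(\xi\in[-1,1]^d,\ |T(\xi)|\ge\Gamma^{-k}\big)\ge\delta^d\pi.$$

The cube itself has probability between $\delta^d\pi$ and $\pi$. Conditionally on the cube, one of the two events $\pm T(\xi)\ge\Gamma^{-k}$ therefore has probability at least $\delta^d/2$. These events are half-spaces in $\mathbb R^\Delta$, once $\xi$ is mapped to the values of a basis of $V$. By the Chernoff bound, at least $\delta^d\pi m/2$ copies lie in the cube, except with probability $e^{-c\pi m}$. Now apply Proposition 1(3) to these copies. ∎

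*Proof of Theorem 6.* Put
$$E=e\Gamma,\qquad\varepsilon=\frac r{6E},\qquad\sigma=\frac{36C_1}s,\qquad k=\lceil C_2K\rceil,\qquad k_1=\Big\lceil\frac{k\log E}{\log(ER)}\Big\rceil\le k.$$
The constant $C_2$ is chosen in Step 3 and does not depend on $s$. Let
$$I=\{\alpha\in\mathbb N^d:\alpha_1\le k_1\text{ and }\alpha_2,\dots,\alpha_d\le k\},$$
and let $V$ be spanned by the monomials $\xi^\alpha$ with $\alpha\in I$. Its dimension is $\Delta\le CK^d/\ell$.

*Step 1: Every tube receives enough examples.* For $w\in W^*$, introduce coordinates $\xi$ on the positive orthant by
$$(\log x_1,\dots,\log x_d)=w+\varepsilon\xi_1\frac w{w_1}+\sigma\,(0,\xi_2,\dots,\xi_d).\tag{3.5}$$
The *tube* of $w$ is the set of points with $\xi\in[-1,1]^d$. For large $s$ we have $2\varepsilon+\sigma\le r$, so the tube lies in $B$ by (3.1).

Under $\mu$, the numbers $\log x_j$ are independent. Counting grid points shows that, for every subinterval $U$ of $[w^0_j-2r,w^0_j+2r]$,
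$$c|U|-C/n\le\Pr(\log x_j\in U)\le C|U|+C/n.$$
Once $\xi_1,\dots,\xi_{j-1}$ are fixed, $\log x_j$ is an affine function of $\xi_j$. Its slope is $\varepsilon$ for $j=1$ and $\sigma$ otherwise. The error terms for $2k+1$ intervals add up to at most $Ck/n\le C/s^2$, which is negligible compared with $\varepsilon$ and $\sigma$ for large $s$.

Regard a draw from $p$ as coming from $\mu$ with probability $\beta$, and ignore the other draws by assigning them $\xi=(2,\dots,2)$. Then Lemma 9 applies with a constant $\delta$, with $\pi_1=C\beta\varepsilon$, and with $\pi_j=C\sigma$ for $j\ge2$. The definition of $s$ gives
$$\frac{s^{d-1}K^d}\ell=\frac{n^d}{s^{d+1}\ell}=\frac{n^{d-1}L}{\kappa R}.$$
Therefore $\pi m\ge ctK^d/\ell$. This is at least $C\Delta$ for large $t$, and at least $ctn^{1/5}$ by (3.2). By a union bound, the conclusion of Lemma 9 holds for all $w\in W^*$ with probability at least $1-\exp(-ctn^{1/5})$. We assume this event from now on. It does not depend on $A$ or $G$.

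*Step 2: The Taylor coefficients in one tube are small.* Given $A$, take $a$, $w$ and $\lambda$ from Lemma 7. Assertion (1) of the theorem follows at once. Let $G=\sum_{b\in A}\gamma_bx^b$ be real with $\|G\|\le2H$, and suppose that $|G(x)|\le\theta x^a$ on $S\cap B$. In the coordinates (3.5), the quotient $G(x)/x^a$ is the entire function
$$F(\xi)=\sum_{z\in A-a}\gamma_{a+z}\,e^{-\lambda(z)}e^{\zeta_1(z)\xi_1+\dots+\zeta_d(z)\xi_d},\qquad\zeta(z)=\Big(-\frac{\varepsilon\lambda(z)}{w_1},\sigma z_2,\dots,\sigma z_d\Big).$$

Consider the complex polydisc given by $|\xi_1|\le ER$ and $|\xi_j|\le E$ for $j\ge2$. On it, $|\zeta_1(z)\xi_1|\le\lambda(z)/2$ by (3.1). By Lemma 7(1), the real part of the total exponent in each term is at most
$$-\frac{r|z|^2}{8n}+\sqrt d\,E\sigma|z|\le\frac{2dE^2\sigma^2n}r\le CK.$$
Since $K\ge\max\{L,n^{1/5}\}$, we obtain $|F|\le2HNe^{CK}\le e^{C_3K}$ on the polydisc. Cauchy's inequalities now bound the Taylor coefficients:
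$$|F_\alpha|\le e^{C_3K}(ER)^{-\alpha_1}E^{-\alpha_2-\dots-\alpha_d}.$$
As $(ER)^{k_1}\ge E^k$, this gives $\sum_{\alpha\notin I}|F_\alpha|\le d\,2^de^{C_3K}E^{-k}$.

The polynomial $T=\sum_{\alpha\in I}F_\alpha\xi^\alpha$ belongs to $V$. At every example in the tube, it is bounded by $\theta+d\,2^de^{C_3K}E^{-k}$. Step 1 bounds its coefficients, and we conclude that
$$\sup_{\alpha\in\mathbb N^d}|F_\alpha|\le\Gamma^k\theta+d\,2^de^{C_3K-k}.\tag{3.6}$$

*Step 3: The peak extracts the coefficient.* The map $z\mapsto\zeta(z)$ is a linear bijection of $\mathbb C^d$. Its inverse is given by
$$z_j=\zeta_j/\sigma\quad(j\ge2),\qquad z_1=\zeta_1/\varepsilon-\sum_{j\ge2}(w_j/w_1)z_j.$$
Define $\Psi(\zeta(z))=\Phi(z)$, with $\Phi$ from Lemma 8. By (3.1),
$$|z|\le\frac{|\zeta_1|}\varepsilon+\frac3\sigma\sum_{j\ge2}|\zeta_j|,\qquad|\lambda(z)|\le\frac{R|\zeta_1|}\varepsilon.$$
For $s\ge12C_1/\varepsilon$, the first inequality yields $C_1|z|/s\le|\zeta|_1/12$. The second yields
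$$\Big(2+\frac{|\lambda(z)|}D\Big)^{C_1D}\le\Big(\frac{12C_1R}\varepsilon\Big)^{C_1D}\Big(1+\frac{|\zeta_1|}{12C_1D}\Big)^{C_1D}\le e^{C_4K+|\zeta_1|/12},$$
because $D\log R=K$. Hence $|\Psi(\zeta)|\le e^{C_4K+|\zeta|_1/6}$. Cauchy's inequalities with radii $6\alpha_j$ show that the Taylor coefficients of $\Psi$ satisfy
$$\alpha!\,|\Psi_\alpha|\le e^{C_4K}(e/6)^{|\alpha|_1}\le e^{C_4K}2^{-|\alpha|_1}.$$

Now $\alpha!\,F_\alpha=\sum_z\gamma_{a+z}e^{-\lambda(z)}\zeta(z)^\alpha$. Expanding $\Psi$ and using (3.6), we get
$$\Big|\sum_{z\in A-a}\gamma_{a+z}\Phi(z)e^{-\lambda(z)}\Big|=\Big|\sum_\alpha\alpha!\,\Psi_\alpha F_\alpha\Big|\le2^de^{C_4K}\big(\Gamma^k\theta+d\,2^de^{C_3K-k}\big).$$
The constants $C_3$ and $C_4$ do not depend on $C_2$. Choose first $C_2$ and then $C_5$ so large that the right side is less than $1/2$ whenever $\theta\le e^{-C_5K}$. By (3.2), the hypothesis of Assertion (2) provides such a $\theta$.

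On the left side, the term $z=0$ equals $\gamma_a$. By Lemma 8(1), the other terms contribute at most $2H/(4H)=1/2$. Therefore $|\gamma_a|<1$. ∎

## 4 Learning Polynomials on Natural Numbers

We can now determine the example complexity on integer grids. In this section all values are exact.

**Theorem 10.** *There are $c,C>0$ such that the following holds. Let $X\ge2n$ and $L(\log X)^{2d+2}\le cn$, and let the arguments be drawn uniformly from $\{1,\dots,X\}^d$.*

(1) *Every learner that identifies each target in $\mathcal P(n,H)$ with probability at least $2/3$ needs at least $c\,n^{d-1}L/\log X$ examples.*

(2) *Given $C\,n^{d-1}L/\log X$ examples, $\mathrm{PEEL}(n,H,0)$ runs in time polynomial in $n$. With probability at least $1-\exp(-2n^{1/5})$ over the arguments, it succeeds for all targets in $\mathcal P(n,H)$ simultaneously.*

*Proof.* A value of a target is an integer of absolute value at most $HNX^n$, so it is one of at most $X^{Cn}$ numbers. Fix $m$ arguments and the random choices of the learner. Then the learner is correct for at most $X^{Cnm}$ of the $(2H+1)^N$ targets. Averaging gives $X^{Cnm}\ge\frac23(2H+1)^N$, and Assertion (1) follows.

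For Assertion (2), take $B=[X/2,X]^d$, so that $r=(\log2)/4$ and $R=\Theta(\log X)$. With $h=1$, the uniform distribution covers $B$ with weight $2^{-d}$ and resolution $n$. Apply Theorem 6 and Proposition 3. ∎

The theorem also has a number-theoretic meaning. By the pigeonhole argument of Siegel's lemma, any $c\,n^{d-1}L/\log X$ points of the grid are zeros of some non-zero member of $\mathcal P(n,H)$. By Assertion (2), this almost never happens for a constant times as many random points. Baker and Masser [2] proved that Siegel's lemma is sharp for almost all linear systems. Their result does not apply here, since each of our equations has $N$ entries but only $d$ free parameters.

Next, we turn to learning in the limit. Let $\mathrm{size}(g)=\max\{1,\deg(g),\|g\|\}$. Suppose that the coordinates of an argument are independent, with a common distribution from the class considered in [19]. Thus the probabilities of $0,1,2,\dots$ are positive and non-increasing. Let $f(y)$ be the probability of drawing a number at least $y$.

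**Corollary 11.** *There is a single learner, with update time polynomial in the length of its input, that identifies every $g\in\mathbb Z[x_1,\dots,x_d]$ in the limit with probability one under every such distribution. For large $n$ and $\mathrm{size}(g)\le n$, the expected number of examples until convergence is at most*
$$C\,n^{d-1}\big(f(2n)-f(3n)\big)^{-d}.$$

*Proof.* After $m$ examples, run $\mathrm{PEEL}(j,j,0)$ for $j=1,\dots,m$. Conjecture the first output, or $0$ if there is none.

Suppose that $m\ge n$ and that the arguments form an $(n,n,0)$-resolving set. By Proposition 3, the run with $j=n$ outputs $g$, and $g$ is the only consistent polynomial of size at most $n$. So no earlier run outputs anything else. This remains true when examples are added, and hence the learner has converged.

Each integer in $[n,2n]$ has probability at least $(f(2n)-f(3n))/n$. Thus $[n,2n]^d$ is covered with resolution $n$ and weight $\beta=(f(2n)-f(3n))^d$. Here $L$ and $R$ are both $\Theta(\log n)$. By Theorem 6, for every integer $t\geq1$, the learner has converged after $Ct\beta^{-1}n^{d-1}$ examples except with probability $e^{-t}$. Summing over $t$ bounds the expectation. ∎

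The same bound holds for identification by enumeration in order of size, since the proof shows that the target is the only consistent polynomial of size at most $n$.

**Example 12.** Consider the distribution $f(y)=1/\log_2(y+2)$ of [19, Example 5]. Corollary 11 gives $O(n^{d-1}\log^{2d}n)$ examples on average, whereas the linear system of interpolation is underdetermined until $N>n^d/d!$ examples have arrived.

This bound is optimal up to the logarithmic factor. Indeed, $\Pr(\log_2(x_j+2)\ge u)\le1/u$. Truncation at $4dm$ and Markov's inequality show that, with probability at least $1/2$, these logarithms add up to $O(m\log(2m))$ over all coordinates of $m$ examples. In that event there are at most $\exp(Cnm\log(2m))$ possible sequences of values. For $m=\lfloor cn^{d-1}\rfloor$ this is less than $\frac12|\mathcal P(n,n)|$. So for every learner, some target of size at most $n$ is still missed with probability at least $1/4$ after $m$ examples.

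To compare with distribution-free learning, we show that the saving of a factor $n$ is not special to the distributions above. The next proof is a pigeonhole argument and does not give a fast algorithm.

**Theorem 13.** *Let $n\ge2$, and let the values of $g\in\mathcal P(n,H)$ be presented along any sequence of points of $\mathbb Z^d$. A learner whose hypothesis is always a consistent member of $\mathcal P(n,H)$ mispredicts at most $C\,n^{d-1}\log(nH)/\log n$ values.*

*Proof.* Let $x^{(1)},x^{(2)},\dots$ be the points at which mistakes occur. Let $G_i$ be the difference between $g$ and the hypothesis held at the $i$-th mistake. Then $G_i(x^{(i)})\ne0$, while $G_i(x^{(j)})=0$ for $j<i$. So the points are distinct and the $G_i$ are linearly independent. In particular, there are at most $N$ mistakes.

Put $b=\lceil\sqrt n\,\rceil$. Discard the points with $|x^{(i)}|_\infty<b$, of which there are at most $(2b)^d\le Cn^{d-1}$. Suppose that $m$ points remain. For each of them choose a coordinate $j$ with $|x^{(i)}_j|\ge b$, and let $U_i$ range over the $b^n$ polynomials
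$$u_0+u_1x_j+\dots+u_{n-1}x_j^{n-1},\qquad u_0,\dots,u_{n-1}\in\{0,\dots,b-1\}.$$
These polynomials take distinct values at $x^{(i)}$.

The $b^{nm}$ sums $\sum_iU_iG_i$ are distinct. To separate two of them, evaluate at $x^{(i)}$ for the least $i$ at which their multipliers differ. All the sums have degree at most $2n$ and coefficients of absolute value at most $2HnbN$. Therefore
$$nm\log b\le\binom{2n+d}d\log(4HnbN+1)\le Cn^d\log(nH),$$
which proves the theorem. ∎

By Littlestone's conversion [17], polynomials of size at most $n$ are thus PAC learnable under every distribution on $\mathbb Z^d$ from $O(\epsilon^{-1}(n^{d-1}+\log(1/\delta)))$ examples. Here $\epsilon$ bounds the probability of predicting a wrong value, and $\delta$ is the failure probability.

## 5 Learning from Inexact Real Data

One exact value at a generic real point determines an integer polynomial. For real arguments, the example complexity is therefore of interest only when the values have limited accuracy.

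Let $p$ be a distribution on a bounded subset of $\mathbb R^d$ that dominates a positive multiple of Lebesgue measure on some open ball. We call $p$ *wide* if this ball can be chosen in the region where $|x_j|>1$ for all $j$. In this section, constants may depend on $p$.

**Theorem 14.** *There is a constant $C_*$ such that the following holds for all $n,H\ge1$. Let $\eta=e^{-C_*n}$, or let $\eta=e^{-C_*\min\{n,L\}}$ if $p$ is wide. Suppose that the arguments are drawn from $p$ and that the values carry arbitrary errors of absolute value at most $\eta$.*

(1) *Every learner that identifies each target in $\mathcal P(n,H)$ with probability at least $2/3$ needs at least $c\,n^{d-1}\min\{n,L\}$ examples.*

(2) *There is a learner that identifies the target from $C\,n^{d-1}\min\{n,L\}$ examples with probability at least $1-\exp(-2n^{1/5})$. It reads $O(n+L)$ bits of each example and runs in time polynomial in $n$ and $L$.*

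*Proof.* For Assertion (1), let the errors round every value to a nearest multiple of $\eta$. This leaves at most $e^{C(n+L)}$ possible values. Counting as in Theorem 10 gives $m\ge cn^dL/(n+L)$, as claimed.

For Assertion (2), we may change the signs of variables and assume that the ball contains a box $B$ as in Section 3, with fixed $r$ and $R$. If $p$ is wide, we take $B\subset(1,\infty)^d$.

The learner rounds the arguments and values to multiples of $h=2^{-\lceil C'(n+L)\rceil}$. On a bounded set, the gradient of a target is at most $e^{C(n+L)}$. So if $C'$ is large in terms of $C_*$, the rounded data have error at most $2\eta$. The learner then runs $\mathrm{PEEL}(n,H,\eta')$ for a power of two $\eta'\in[2\eta,4\eta]$. The rounded arguments cover $B$ with resolution $n$ and with a constant weight that does not depend on $h$.

We verify that their set $S$ is $(n,H,\eta')$-resolving. Put $n_0=\min\{n,\lceil C''L\rceil\}$ for a large constant $C''$, chosen before $C_*$. Let $A\subseteq M_n$ be non-empty, and let $n'=\max_{b\in A}|b|_1$. Let $G$ be supported in $A$, with $\|G\|\le2H$ and $|G|\le8\eta$ on $S$.

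First, suppose that $n'\le n_0$. Map $B$ onto $[-1,1]^d$ by an affine change of each coordinate. Apply Lemma 9 with $k=n_0$ to the polynomials of degree at most $n_0$. Here $\pi$ is a constant, and the dimension is at most $Cn^{d-1}\min\{n,L\}$. The change of coordinates alters the coefficient norm by a factor of at most $C^{n_0}$. So $\|G\|\le8\eta C^{n_0}<1$ for large $C_*$. This holds for all such $A$ and $G$, except with probability $e^{-cm}$.

Second, suppose that $n'>n_0$. Then $n'>C''L$, so Theorem 6 applies with $n'$ in place of $n$. It provides an $a\in A$ for which $|\gamma_a|<1$ as soon as
$$8\eta\le x^a\exp\!\big(-Cn'(L/n')^{2/(d+1)}\big)\qquad\text{for all }x\in B.\tag{5.1}$$
The right side is at least $e^{-Cn}$, which settles the case $\eta=e^{-C_*n}$.

If $p$ is wide, the coordinates of all $w\in W$ lie between two positive constants. Theorem 6(1) then gives $|a|_1\ge cn'$, so $x^a\ge e^{cn'}$ on $B$. For large $C''$ the right side of (5.1) is at least $1$, and (5.1) holds again.

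It remains to add up the failure probabilities. If the second case occurs at all, then $L<n$. For $m\ge tn^{d-1}L$, the application of Theorem 6 to a given $n'$ fails with probability at most
$$\exp\!\big(-ct(n/n')^{d-1}(n')^{1/5}\big)\le\exp(-ctn^{1/5}).$$
There are at most $n$ values of $n'$. For a large constant $t$, the two cases together therefore fail with probability at most $\exp(-2n^{1/5})$. ∎

**Example 15.** Encode an arbitrary $n\times n$ matrix of bits as the coefficients of a polynomial in two variables. Evaluate this polynomial at $O(n)$ uniformly random points of $[0,2]^2$, and keep only a fixed number of digits after the point. By Theorem 14, all $n^2$ bits can be recovered in polynomial time with high probability. The recorded values have $O(n^2)$ bits in total, which is within a constant factor of the size of the matrix.

## 6 Conclusions

For integer polynomials in a fixed number of variables, and for the distributions of Theorems 10 and 14, efficient learning costs only a constant factor in the number of examples. When the coefficients are small, interpolation is off by a factor of about $n$. This carries the finding of Stephan and Zeugmann [19], that interpolation can be beaten on average, to every fixed dimension, with matching upper and lower bounds.

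Three questions remain open. We do not know whether the mistake bound of Theorem 13 can be attained in polynomial time. Our coefficient bounds refer to the monomial basis, and we have not treated multivariate integer-valued polynomials in the binomial basis of [19]. Finally, our constants grow quickly with $d$, so the case of many variables and low degree needs a different analysis.
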